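\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\vu}{\bm{u}}
\newcommand{\vp}{\bm{p}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ord}[1]{\langle #1\rangle}
\newcommand{\lex}{\mathrm{lex}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{How Many Optimization Problems Does Leximax Fairness Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leximax fairness, and criteria that blend it with efficiency, are normally implemented by solving one optimization problem per affected party. We determine how much of this sequence is necessary. Suppose that a method reaches the problem constraints only by adding an objective and further constraints on the utilities, and calling a solver that may return any optimal solution. We prove that for $k\geq 2$, exactly $k$ rounds of solver calls are needed to find the $k$th smallest leximax utility, and exactly $k-1$ to approximate it within any positive error below half the utility range. The bounds hold for polytopes and for finite sets. They allow arbitrary upper semicontinuous objectives, and any finite number of models per round and of copies of the constraints per model. Among such methods, the leximax--utilitarian procedure of Chen and Hooker uses the fewest possible rounds in the worst case. We also find the exact number of solver calls when utilities are bounded integers and objectives take a limited number of values. Finally, we show that on general compact convex sets the $k$th leximax utility has Baire class exactly $k-1$. Consequently, with three or more parties, no sequence of continuous social welfare functions yields the leximax solution in the limit on all such sets.
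\end{abstract}

\section{Introduction}

A planner who assigns neighborhoods to emergency shelters, or divides a health budget among patient groups, often wants to protect all of the disadvantaged parties and not only the worst-off. The standard way to express this is the leximax criterion. It maximizes the smallest utility, then the second smallest, and so on. Its standard implementation follows the definition and solves up to $n$ optimization problems for $n$ parties.

The same burden arises when fairness is balanced against efficiency. Hooker and Williams (2012) combine the maximin and utilitarian criteria in one social welfare function (SWF). Chen and Hooker (2020) strengthen the fairness component to leximax, and to do so they replace the single SWF with a series of up to $n$. They note that the known alternative for leximax, a weighted sum, needs weights of very different sizes. In network traffic engineering the sequence is costly enough that Namyar et al.\ (2024) ask directly whether it is necessary.

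The answer is not obvious. It is classical that no real-valued function represents the leximax ordering, but a modeler only needs the optimum, and has many ways to look for it. She can use one solution to calibrate the weights in the next model. She can solve many models side by side, or put several copies of the constraints in one model so that they calibrate each other. She can also let a fairness parameter tend to infinity. Any of these devices might reduce $n$ rounds to two, or to $\log n$.

We obtain three exact results.

First, we consider schemes that add an objective and constraints on the utilities to a given model, without inspecting its data. Objectives may be any upper semicontinuous functions, and the solver may return any optimal solution. Such a scheme needs exactly $k$ rounds to find the $k$th smallest leximax utility on polytopes or on finite sets (Theorem~\ref{th:main}). With $k-2$ rounds, its worst-case error is no better than that of guessing the middle of the utility range. The bound of $n$ rounds carries over to every criterion that becomes leximax when all parties are close together, including that of Chen and Hooker.

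Second, we quantify what large weights can buy. Suppose utilities are integers with $V$ possible values, and each round consists of one model whose objective has at most $q$ values. Then such schemes need exactly
\[
\left\lceil \log_q \binom{n+V-1}{n}\right\rceil
\]
rounds (Theorem~\ref{th:integer}).

Third, we allow full access to the feasible set, but admit all compact convex sets. The $k$th leximax utility is then a $(k-1)$-fold iterated limit of continuous functions of the feasible set, and fewer limits do not suffice (Theorem~\ref{th:baire}). For $n\geq 3$, it follows that neither $\alpha$-fairness nor any other sequence of continuous SWFs converges to leximax on all these sets.

The first two results do not cover formulations built from the constraint data, such as weights computed from the sizes of the coefficients, or models that contain the dual of the constraints. The third result has no such restriction, but its hard instances cannot all be polytopes.

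Section~\ref{sec:lit} reviews existing approaches, and Section~\ref{sec:def} defines the schemes we study. Section~\ref{sec:rounds} proves the main theorem, which Section~\ref{sec:delta} applies to the balance of equity and efficiency. Sections~\ref{sec:integer} and~\ref{sec:limits} treat integer utilities and limits. Section~\ref{sec:guide} draws practical lessons. An Appendix proves four extensions of the main theorem.

\section{Schemes for Obtaining Leximax Solutions} \label{sec:lit}

\subsection{Sequential Optimization}

On a polytope, one can repeatedly solve a maximin problem and fix a party whose utility cannot be raised (Nace and Orlin 2007). On any compact set, one can successively maximize the sums of the $k$ smallest utilities (Ogryczak and \'Sliwi\'nski 2006). Both methods use up to $n$ rounds. So does the procedure of Chen and Hooker (2020), which we recall in Section~\ref{sec:delta}. Hartman et al.\ (2023) study such sequences when the solver is approximate.

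\subsection{Weighted Sums}

On any given polytope, a single weighted sum of the sorted utilities yields the leximax solution if the weights decrease fast enough. The idea appears in Kohlberg (1972) for the nucleolus, and in Sherali (1982) for lexicographic programming. Namyar et al.\ (2024) implement it with a sorting network, and report that it runs into precision problems. The required weights depend on the instance. These results leave open whether suitable weights, or some nonlinear substitute, can be found in a few solver calls.

\subsection{Limits of Social Welfare Functions}

In linear network models, $\alpha$-fair solutions approach the leximax solution as $\alpha\to\infty$ (Mo and Walrand 2000). Abernethy et al.\ (2024) prove the analogous statement for an exponential SWF on a class of stable sets that includes all polytopes. They also show that some compact convex sets are not stable. Egger and Huotari (1989) found related failures for $\ell_p$ approximation from convex sets. Each of these results concerns one particular family, and leaves open whether a better family exists.

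\subsection{Negative Results}

Debreu (1954) showed that the lexicographic order on the plane has no real-valued representation. Our proof uses his basic observation, that a monotone function has only countably many jumps. This observation alone does not handle models with several copies of the constraints, as an example in Section~\ref{sec:rounds} shows. Krentel (1988) proved that finding a lexicographically largest satisfying assignment is as hard as any polynomial sequence of NP queries. That result gives conditional evidence for integer models with explicit data.

Our bounds are unconditional. We know of no earlier lower bound on the number of rounds when the models in each round are this general. The adversary arguments follow the resisting oracle method of Nemirovski and Yudin (1983). Measuring difficulty by nested limits goes back to Baire, and is developed for numerical problems by Ben-Artzi et al.\ (2015).

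\section{Defining Optimization Schemes} \label{sec:def}

The problem constraints determine a nonempty compact set $\U\subseteq[0,1]^n$ of feasible utility vectors. We write $u_{\ord1}\leq\cdots\leq u_{\ord n}$ for the sorted entries of $\vu$. A \emph{leximax} solution maximizes the sorted vector lexicographically. (We follow the terminology of Chen and Hooker; many authors say leximin.) Let $\lambda_k(\U)$ be the $k$th smallest utility in a leximax solution. With $L_k(\vu)=u_{\ord1}+\cdots+u_{\ord k}$ and $L_k^*=\lambda_1(\U)+\cdots+\lambda_k(\U)$, we have
\begin{equation}
L_k^*=\max\big\{L_k(\vu)\;\big|\;\vu\in\U,\;\; L_j(\vu)\geq L_j^* \text{ for } j<k\big\}.
\label{eq:seq}
\end{equation}

A \emph{model with $m$ copies} is a problem
\[
\max\big\{g(\vu^1,\ldots,\vu^m)\;\big|\;\vu^1,\ldots,\vu^m\in\U\big\},
\]
where $g:[0,1]^{nm}\to\mathbb{R}\cup\{-\infty\}$ is upper semicontinuous. The value $-\infty$ encodes added constraints. This form covers any model with a continuous objective, closed constraints on the utilities, and bounded auxiliary variables, whether continuous or integer. One simply maximizes over the auxiliary variables to obtain $g$. In particular, it covers mixed integer/linear programming (MILP) models with bounded variables.

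The \emph{solver} returns the optimal value and some optimal tuple $(\vu^1,\ldots,\vu^m)$. A \emph{scheme} proceeds in \emph{rounds}. In each round it submits finitely many models, chosen in any way from the earlier replies. After the last round it reports an answer. It receives no other information about $\U$, and it must be correct whichever optimal tuples the solver returns. We place no limit on its computing time or on the precision of its numbers.

An \emph{ordered box} is a product $I_1\times\cdots\times I_n$ of nondegenerate compact intervals in $[0,1]$ with $\max I_j<\min I_{j+1}$. Every point of an ordered box is sorted. So if $\U$ lies in one, its leximax solution is its lexicographic maximum. We often use the following elementary fact.
\begin{equation}
\parbox{0.85\textwidth}{A convex combination of vectors that are $\leq_{\lex}\vp$ is $\leq_{\lex}\vp$. It is $<_{\lex}\vp$ if it gives positive weight to a vector that is $<_{\lex}\vp$.}
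\label{eq:convex}
\end{equation}
In particular, a compact set and its convex hull have the same lexicographic maximum.

\section{The Number of Rounds} \label{sec:rounds}

\begin{theorem} \label{th:main}
Let $2\leq k\leq n$. Let $\U$ range over the nonempty polytopes in $[0,1]^n$, or over the nonempty finite subsets of $[0,1]^n$.
\begin{enumerate}
\item[(a)] The least number of rounds in which a scheme can determine $\lambda_k(\U)$ is $k$. This remains true if $\U$ is known to lie in a given ordered box.
\item[(b)] For $0<\epsilon<\frac12$, the least number of rounds in which a scheme can determine $\lambda_k(\U)$ within $\epsilon$ is $k-1$.
\end{enumerate}
\end{theorem}

The following example shows why the lower bound needs care. Let $n=2$, and let $\U$ be a finite subset of an ordered box on which $u_1$ is not constant. Consider the problem
\[
\max\Big\{u_1-\tfrac14(u_1-u_1')(2-u_2)\;\Big|\;\vu,\vu'\in\U,\;\;u_1'<u_1\Big\}.
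\]
Let $c>c'$ be the two largest values of $u_1$ on $\U$. The objective is less than $c'$ when $u_1\leq c'$, and greater than $c'$ when $(u_1,u_1')=(c,c')$. It also increases strictly with $u_2$. So this single problem finds the leximax solution: the second copy measures the gap $c-c'$ and scales the weight on $u_2$ to fit. It fails to be a model in our sense only because one inequality is strict. We must show that no self-calibration of this kind can be achieved with closed constraints.

We do so by supplying the solver's replies ourselves. A \emph{position of depth $d$} is a pair $(A,Q)$, where $A\subset[0,1]^n$ is finite,
\[
Q=\{c_1\}\times\cdots\times\{c_d\}\times I_{d+1}\times\cdots\times I_n\subseteq[0,1]^n
\]
with nondegenerate compact intervals $I_j$, and every point of $A$ is lexicographically smaller than every point of $Q$. The set $A$ contains the points returned so far. Any point of $Q$ could still be the leximax solution. The key step is that one round increases the depth by only one.

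\begin{lemma} \label{le:round}
Let $(A,Q)$ be a position of depth $d\leq n-2$, and let $g:[0,1]^{nm}\to\mathbb{R}$ be upper semicontinuous. There are an $m$-tuple $T$ and a position $(A',Q')$ of depth $d+1$ such that
\begin{enumerate}
\item[(i)] $A'$ consists of $A$ and the members of $T$, and $A'\subseteq\conv(A\cup Q)$;
\item[(ii)] $Q'\subseteq Q$, and $Q'$ has the same intervals as $Q$ in coordinates $d+3,\ldots,n$;
\item[(iii)] $T$ maximizes $g$ over $\conv(A'\cup Q')^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $t=u_{d+1}$ and $y=u_{d+2}$, with $I_{d+1}=[t_0,t_1]$ and $I_{d+2}=[y_0,y_1]$. A \emph{cut} is an inequality $y+\sigma t\leq\rho$ with rational $\sigma>0$ and rational $\rho$. For a finite set $H$ of cuts and a real number $s$, define
\[
R(H,s)=\conv\big(A\cup\{\vu\in Q\;|\; t\leq s,\ \vu \text{ satisfies the cuts in } H\}\big).
\]
Let $v(H,s)$ be the maximum of $g$ over $R(H,s)^m$, or $-\infty$ if this set is empty. Each function $v(H,\cdot)$ is nondecreasing, and there are countably many sets $H$. So for all but countably many $c\in(t_0,t_1)$, every $v(H,\cdot)$ is left continuous at $c$. Fix such a $c$.

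Define the \emph{height} $h(H)$ to be the smallest of $y_1$ and the numbers $\rho-\sigma c$ for the cuts in $H$. Call a point \emph{critical} if its first $d+1$ coordinates are $(c_1,\ldots,c_d,c)$. The first $d+1$ coordinates of a point of $A$ are lexicographically at most $(c_1,\ldots,c_d,t_0)$, and $t_0<c$. Hence (\ref{eq:convex}) gives two facts about $R(H,c)$. Its noncritical points are lexicographically smaller than every critical point, and its critical points have $y\leq h(H)$.

Say that $H$ \emph{succeeds} if $h(H)>y_0$ and some maximizer $T$ of $g$ over $R(H,c)^m$ has $y<h(H)$ for all its critical members. Suppose that $H$ succeeds. Choose $y'\in(y_0,h(H))$ larger than the $y$-coordinate of every critical member of $T$, and set
\[
Q'=\{c_1\}\times\cdots\times\{c_d\}\times\{c\}\times[y',h(H)]\times I_{d+3}\times\cdots\times I_n.
\]
Let $A'$ consist of $A$ and the members of $T$. Then $(A',Q')$ is a position of depth $d+1$. Since $\conv(A'\cup Q')\subseteq R(H,c)\subseteq\conv(A\cup Q)$, conditions (i)--(iii) hold.

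It remains to show that some $H$ succeeds. Suppose none does. Then
\begin{equation}
\parbox{0.85\textwidth}{whenever $h(H)>y_0$, every maximizer of $g$ over $R(H,c)^m$ has a critical member with $y=h(H)$.}
\label{eq:fail}
\end{equation}
Take disjoint nondegenerate closed intervals $J_1,\ldots,J_{m+1}$ in $(y_0,y_1)$, listed from left to right. We prove the following claim by induction on $j$.

\smallskip
\emph{If $h(H)\in J_j$, then some maximizer of $g$ over $R(H,c)^m$ has, for each $i\leq j$, a critical member with $y\in J_i$.}
\smallskip

The case $j=1$ follows from (\ref{eq:fail}). Let $j>1$ and $h(H)\in J_j$. For each positive integer $\ell$, choose a cut with $\sigma\geq\ell(y_1-y_0)$ and $\rho-\sigma c\in J_{j-1}$, and add it to $H$ to obtain $H_\ell$. Then $h(H_\ell)\in J_{j-1}$. The new cut is satisfied by every point of $Q$ with $t\leq c-1/\ell$, because such a point has
\[
y+\sigma t\leq y_1+\sigma c-\sigma/\ell\leq y_0+\sigma c\leq\rho .
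\]
Therefore
\[
R(H,c-1/\ell)\subseteq R(H_\ell,c)\subseteq R(H,c),
\]
and left continuity gives $v(H_\ell,c)\to v(H,c)$.

By the induction hypothesis, there is a maximizer $T_\ell$ over $R(H_\ell,c)^m$ with a critical member at a height in each of $J_1,\ldots,J_{j-1}$. Pass to a subsequence along which these members occupy fixed places in the tuple and $T_\ell$ converges to some $T\in R(H,c)^m$. Upper semicontinuity gives $g(T)\geq v(H,c)$, so $T$ is a maximizer over $R(H,c)^m$. Since the intervals are closed, $T$ has a critical member at a height in each of $J_1,\ldots,J_{j-1}$. By (\ref{eq:fail}), it also has one at height $h(H)\in J_j$. This proves the claim.

A single cut can be chosen with height in $J_{m+1}$. The claim then yields an $m$-tuple with $m+1$ distinct members, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We begin with the upper bounds. Solving (\ref{eq:seq}) for $L_1^*,\ldots,L_k^*$ takes $k$ rounds. For (b), use $k-2$ rounds to find $L_1^*,\ldots,L_{k-2}^*$. In the next round submit, for each $j=0,1,\ldots,\lceil n/\epsilon\rceil$, the model
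\[
\max\big\{L_{k-1}(\vu)\;\big|\;\vu\in\U,\;\;L_i(\vu)\geq L_i^*\text{ for } i\leq k-2,\;\;L_k(\vu)\geq j\epsilon\big\}.
\]
The model with $j=0$ has value $L_{k-1}^*$. The largest $j$ whose model has the same value satisfies $j\epsilon\leq L_k^*<(j+1)\epsilon$. This determines $\lambda_k=L_k^*-L_{k-1}^*$ within $\epsilon$.

For the lower bounds, consider a scheme with $r\leq n-1$ rounds. Start from the position $(A_0,Q_0)$ of depth zero, where $A_0=\emptyset$ and $Q_0$ is an ordered box. Suppose that the scheme submits models $g_1,\ldots,g_e$ in round $j$. Give them disjoint groups of copies and set $g=\sum_i\arctan g_i$, with $\arctan(-\infty)=-\pi/2$. This function is finite and upper semicontinuous. A tuple maximizes it over a compact set exactly when each group maximizes its own $g_i$. Apply Lemma~\ref{le:round} to $(A_{j-1},Q_{j-1})$ and $g$, reply with the tuple $T$, and call the new position $(A_j,Q_j)$.

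After $r$ rounds, take any $\vp\in Q_r$ and let $\U$ be $A_r\cup\{\vp\}$ or its convex hull. This set contains every point returned, and it lies in $\conv(A_j\cup Q_j)$ for every $j$. So all the replies are valid for $\U$. Moreover $\U\subseteq Q_0$, and its leximax solution is $\vp$ by (\ref{eq:convex}). The scheme thus gives the same answer for every $\vp\in Q_r$, while $\lambda_k(\U)=p_k$.

If $r=k-1$, then $p_k$ ranges over a nondegenerate interval, which proves (a). If $r=k-2$, then $p_k$ ranges over the whole $k$th interval of $Q_0$. Choose this interval to be $[\eta,1-\eta]$ with $0<\eta<\frac12-\epsilon$. No answer is within $\epsilon$ of both endpoints, which proves (b).
\end{proof}

The hard instances are small. If the scheme uses $M$ copies in total, then $\U$ is a set of at most $M+1$ outcomes, or the set of lotteries over them. The ranking of the parties is also known in advance, so the difficulty has nothing to do with sorting.

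The bound survives several changes of setting, as we prove in the Appendix. A set is \emph{comprehensive} if it contains every nonnegative vector that lies below one of its points.

\begin{theorem} \label{th:robust}
For $2\leq k\leq n$, no scheme determines $\lambda_k(\U)$ on polytopes in $k-1$ rounds, in any one of the following settings.
\begin{enumerate}
\item[(a)] With each solution, the solver returns a certificate of its choice, consisting of linear inequalities that are valid for $\U$ and subject to which the solution remains optimal.
\item[(b)] $\U$ is known to be comprehensive.
\item[(c)] Every model is an MILP with rational data and bounded variables, and $\U$ is known to have rational vertices.
\item[(d)] The scheme makes random choices from countable sets before each round and before answering, and need only be correct with some fixed probability $\delta>0$.
\end{enumerate}
\end{theorem}

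Part (a) covers the supporting inequalities that dual multipliers provide. In part (c), the size of the rational numbers in the hard instance depends on the scheme.

\section{Combining Equity and Efficiency} \label{sec:delta}

The procedure of Chen and Hooker (2020) has a parameter $\Delta>0$. Parties within $\Delta$ of the worst-off are said to be in the \emph{fair region}. The procedure first maximizes
\[
F_1(\vu)=(n-1)\Delta+nu_{\ord1}+\sum_{i=1}^n(u_i-u_{\ord1}-\Delta)^+,
\]
where $a^+=\max\{a,0\}$, and fixes the smallest utility in the solution. In step $k\geq2$ it maximizes, up to a constant,
\[
F_k(\vu)=(n-k+1)\min\{u_{\ord1}+\Delta,\,u_{\ord k}\}+\sum_{i=k}^n(u_{\ord i}-u_{\ord1}-\Delta)^+ .
\]
Here the utilities already fixed keep their values, and the others may not fall below them. The smallest unfixed utility is then fixed. The procedure stops when this utility lies outside the fair region, or when all are fixed, and the result is called \emph{socially optimal}. If $K$ parties end in the fair region, it uses at most $\min\{K+1,n\}$ rounds.

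We choose the unit of utility so that $\Delta=1/3$.

\begin{corollary} \label{co:delta}
(a) Suppose that a rule selects the leximax solution on all polytopes in some ordered box. Then every scheme that computes the rule on these polytopes needs $n$ rounds.

(b) Let $2\leq K\leq n$. Every scheme that finds a socially optimal solution needs $K$ rounds, even on polytopes in which the same $K$ parties form the fair region at every feasible point.
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{th:main}(a) with $k=n$. For (b), let $(u_1,\ldots,u_K)$ range over a polytope in an ordered box contained in $[0,\Delta]^K$, and give every other party utility $1$. The fair region then always consists of the first $K$ parties. On this set $F_1$ is $Ku_1$ plus a constant. For $2\leq k\leq K$, once $u_1$ is fixed, $F_k$ is $(n-k+1)u_k$ plus a constant. So however ties are broken, the socially optimal solution is the lexicographic maximum. Now apply Theorem~\ref{th:main}(a) with $K$ parties.
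\end{proof}

Among the schemes of Section~\ref{sec:def}, the Chen--Hooker procedure is therefore optimal in the worst case, and within one round of optimal for each $K\geq 2$. Part (a) shows that redesigning the SWFs would not help. It applies to any criterion that reduces to leximax whenever all feasible utilities are within $\Delta$ of each other, however small $\Delta>0$ may be.

\section{Integer Utilities and Limited Precision} \label{sec:integer}

The preceding instances contain outcomes that are extremely close together. If utilities are integers in a known range, this cannot happen, and large weights can replace the sequence. We now determine the exact rate of exchange.

In this section utilities lie in $\{0,\ldots,V-1\}$, where $V\geq2$, and we drop the normalization to $[0,1]$. Each round consists of one model. It may have any number of copies, but its objective takes at most $q\geq2$ values, counting $-\infty$ if it occurs. Let
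\[
N=\binom{n+V-1}{n}
\]
be the number of sorted utility vectors.

\begin{theorem} \label{th:integer}
Under these conditions, the least number of rounds in which a scheme can determine $(\lambda_1(\U),\ldots,\lambda_n(\U))$ for every nonempty $\U\subseteq\{0,\ldots,V-1\}^n$ is $\lceil\log_qN\rceil$. The bound is attained by MILP models with one copy, $O(n^2+qn)$ added binary variables, and added coefficients of size $O(V)$.
\end{theorem}

\begin{proof}
List the sorted vectors in increasing lexicographic order as $\bm{s}^1,\ldots,\bm{s}^N$.

For the lower bound, let $\U_j=\{\bm{s}^1,\ldots,\bm{s}^j\}$, whose leximax solution is $\bm{s}^j$. We maintain an interval of indices $j$ for which all replies so far are valid. The sets $\U_j$ are nested, so the optimal value of the next model is nondecreasing in $j$. It therefore divides the interval into at most $q$ subintervals on which it is constant. Keep a longest one, and reply with an optimal tuple for the smallest set in it. This tuple is feasible, and hence optimal, for every set in the subinterval. After $r<\log_qN$ rounds, more than one index remains, so the scheme cannot answer.

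For the upper bound, maintain an interval of the list that contains the sorted leximax vector. Divide it into at most $q$ blocks of nearly equal length. Take the first vector of each block after the first as a threshold. Maximize the number of thresholds that the sorted version of $\vu$ lexicographically meets or exceeds. The optimal value identifies the block containing the optimum. After $\lceil\log_qN\rceil$ rounds, one vector remains.

To write this as an MILP, obtain the sorted version $\bm{w}$ of $\vu$ with $n^2$ assignment variables. We have $\bm{w}\geq_{\lex}\bm{s}$ exactly when $\bm{w}\geq\bm{s}$, or when for some $k$ we have $w_k\geq s_k+1$ and $w_j\geq s_j$ for all $j<k$. This disjunction needs $n+1$ binary variables per threshold, with big-$M$ constants at most $V$.
\end{proof}

The lower bound also applies to solver tolerances. Suppose the finite values of each objective are scaled to $[0,1]$, and the solver may stop within an absolute gap $\gamma$. It may then maximize the objective rounded down to a multiple of $\gamma$. So the bound holds with $q=\lfloor1/\gamma\rfloor+2$.

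Three cases are worth noting. A single model suffices only if $q\geq N$. If $V\geq n^2$ and $q\leq V^C$, then $N\geq(V/n)^n\geq V^{n/2}$, so at least $n/(2C)$ rounds are needed. If $V=q=n$, then $N<4^n$, so $\lceil2n/\log_2n\rceil$ rounds suffice. For large $n$, this last count is smaller than that of the usual sequence.

\section{Limits of Social Welfare Functions} \label{sec:limits}

We now give the modeler full access to the feasible set, and also allow her to pass to limits. Let $\mathcal{K}$ be the space of nonempty compact convex subsets of $[0,1]^n$, with the Hausdorff metric. A real function has \emph{Baire class $0$} if it is continuous. It has \emph{Baire class $j+1$} if it is the pointwise limit of a sequence of functions of class $j$. By induction on $j$, a continuous function of finitely many functions of class $j$ has class $j$. So does a function of class $j$ evaluated along a continuous map.

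We need two standard facts about the Cantor space $\mathcal{C}=\{0,1\}^{\mathbb{N}}$. Let $\Pi_0$ be the family of its subsets that are both closed and open. Let $\Sigma_{j+1}$ consist of the countable unions of sets in $\Pi_j$, and let $\Pi_{j+1}$ consist of their complements. Thus $\Sigma_2$ consists of the countable unions of closed sets. For every $r\geq1$ (Kechris 1995, Theorems 22.4 and 24.3):
\begin{enumerate}
\item[(B1)] some subset of $\mathcal{C}$ belongs to $\Pi_r$ but not to $\Sigma_r$;
\item[(B2)] if $f:\mathcal{C}\to\mathbb{R}$ has Baire class $r-1$, the preimage of every open set belongs to $\Sigma_r$.
\end{enumerate}

\begin{theorem} \label{th:baire}
Let $2\leq k\leq n$ and $0\leq\epsilon<\frac12$. The function $\lambda_k$ has Baire class $k-1$ on $\mathcal{K}$. No function of Baire class $k-2$ is within $\epsilon$ of $\lambda_k$ everywhere on $\mathcal{K}$.
\end{theorem}

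\begin{proof}
The function $L_1^*$ is continuous on $\mathcal{K}$. For $k\geq2$, consider
\[
\max_{\vu\in\U}\Big\{L_k(\vu)-\nu\sum_{j<k}\big(L_j^*-L_j(\vu)\big)^+\Big\},\qquad \nu=1,2,\ldots
\]
This is a continuous function of $\U$ and the numbers $L_1^*,\ldots,L_{k-1}^*$, so it has class $k-2$ by induction. It is at least $L_k^*$. At its maximizers the sum is at most $n/\nu$, so their limit points are feasible in (\ref{eq:seq}). It therefore converges to $L_k^*$. Hence $L_k^*$ and $\lambda_k$ have class $k-1$.

For the lower bound, let $r=k-1$, and use (B1) to choose $S\in\Pi_r\setminus\Sigma_r$. We construct feasible sets $\U_\xi$, depending continuously on $\xi\in\mathcal{C}$, for which $\lambda_k(\U_\xi)$ reveals whether $\xi\in S$. Each party after the first resolves one level of the definition of $S$.

Unfolding that definition gives a set $S_w\in\Pi_{r-|w|}$ for each word $w$ over $\mathbb{N}$ of length $|w|\leq r$, such that
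\[
S_\emptyset=S,\qquad S_w=\mathcal{C}\setminus\bigcup_{i\in\mathbb{N}}S_{wi}\quad\text{for } |w|<r.
\]
Let $Y$ be the space of vectors $\bm{y}=(y_w)_{|w|<r}$ with entries in $\{0,1\}$. Give the compact space $\mathcal{C}\times Y$ a metric, bounded by $1$, that induces the product topology. For $|w|=r$, let $y_w$ stand for the indicator of $\xi\in S_w$, which is continuous in $\xi$. Then
\[
G=\big\{(\xi,\bm{y})\;\big|\;y_w+y_{wi}\leq1\text{ for all } |w|<r \text{ and } i\in\mathbb{N}\big\}
\]
is closed, and it contains $(\xi,\bm{0})$ for every $\xi$. Choose positive weights $\mu_w$ that sum to $1$ over the words of each length. Put $e_j(\bm{y})=\sum_{|w|=j}\mu_wy_w$, and define the continuous map
\[
\Phi(\xi,\bm{y})=\Big(1-\dist\big((\xi,\bm{y}),G\big),\;e_{r-1}(\bm{y}),\;\ldots,\;e_0(\bm{y})\Big)\in[0,1]^k .
\]

Fix $\xi$ and maximize $\Phi(\xi,\bm{y})$ lexicographically over $\bm{y}\in Y$. Maximizing the first coordinate restricts $\bm{y}$ exactly to $(\xi,\bm{y})\in G$. Suppose that for all words longer than $j$, the entry $y_w$ is already the indicator of $\xi\in S_w$. For $|w|=j$, the constraints then permit $y_w=1$ exactly when $\xi\in S_w$. These choices do not interfere with each other, and entries for shorter words can be set to zero. So maximizing $e_j$ forces $y_w$ to be the indicator of $\xi\in S_w$ for all $|w|=j$. By downward induction on $j$, the last coordinate $e_0=y_\emptyset$ of the lexicographic maximum is $1$ if $\xi\in S$, and $0$ otherwise.

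Take $0<\eta<\frac12-\epsilon$ and an ordered box in $(0,1]^k$ whose last interval is $[\eta,1-\eta]$. Map $[0,1]^k$ onto it by an increasing affine map in each coordinate, and give the other $n-k$ parties utility $1$. Let $\U_\xi$ be the convex hull of the image of $\Phi(\xi,Y)$. It is compact, and its points are sorted. It depends continuously on $\xi$, because $\Phi$ is uniformly continuous. By (\ref{eq:convex}),
\begin{equation}
\lambda_k(\U_\xi)=\begin{cases}1-\eta&\text{if }\xi\in S,\\ \eta&\text{otherwise.}\end{cases}
\label{eq:reveal}
\end{equation}
If $f$ has class $k-2=r-1$ and is within $\epsilon$ of $\lambda_k$, then $S=\{\xi\;|\;f(\U_\xi)>\frac12\}$. By (B2) this set belongs to $\Sigma_r$, contrary to the choice of $S$.
\end{proof}

The third-worst-off party is thus already beyond the reach of a single limit. We record two forms of this statement.

\begin{corollary} \label{co:limit}
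Let $n\geq3$ and $0\leq\epsilon<\frac12$.

(a) For any sequence $W_1,W_2,\ldots$ of continuous SWFs on $(0,1]^n$, there are a compact convex set $\U\subset(0,1]^n$ and maximizers $\vu^\nu$ of $W_\nu$ over $\U$ such that $|u^\nu_{\ord3}-\lambda_3(\U)|>\epsilon$ for infinitely many $\nu$.

(b) Suppose that at each step $\nu$, a deterministic method receives a polytope within Hausdorff distance $1/\nu$ of $\U$, and estimates $\lambda_3(\U)$ from all it has received. Then for some $\U\in\mathcal{K}$ and some such polytopes, its error exceeds $\epsilon$ infinitely often.
\end{corollary}

\begin{proof}
Use the sets $\U_\xi$ with $k=3$, so that $S\notin\Sigma_2$.

For (a), let $C_\nu$ be the set of $\xi$ for which some maximizer of $W_\nu$ over $\U_\xi$ has $u_{\ord3}\geq\frac12$. This set is closed, since $W_\nu$ is continuous and $\U_\xi$ varies continuously within a compact box. If (a) is false, then (\ref{eq:reveal}) gives
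\[
S=\bigcup_{\nu_0}\,\bigcap_{\nu\geq\nu_0}C_\nu\in\Sigma_2,
\]
a contradiction.

For (b), uniform continuity lets us choose the $\nu$th polytope for $\U_\xi$ so that it depends on only finitely many entries of $\xi$. The set $C_\nu$ of $\xi$ for which the $\nu$th estimate is at least $\frac12$ is then closed. If (b) is false, the same contradiction follows.
\end{proof}

Theorem~\ref{th:baire} also bounds the number of rounds for methods that inspect the feasible set.

\begin{corollary} \label{co:white}
Let $2\leq k\leq n$. Call a method \emph{regular} if it computes finitely many numbers in each round, where those of the first round are continuous functions of $\U\in\mathcal{K}$, and those of later rounds are pointwise limits of continuous functions of $\U$ and the earlier numbers. If $\lambda_k$ is obtained on all of $\mathcal{K}$ by applying $\ell\geq0$ nested sequential limits to numbers computed by regular methods with $r$ rounds, then $r+\ell\geq k$.
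\end{corollary}

\begin{proof}
By induction, the numbers of round $j$ have Baire class $j-1$ as functions of $\U$. The result therefore has class $r-1+\ell$, which must be at least $k-1$.
\end{proof}

A bounded semicontinuous function on a metric space is a pointwise limit of continuous functions. So the later rounds of a regular method may use any bounded optimal value that is semicontinuous in $\U$ and the earlier numbers, regardless of how the model is built.

\section{Practical Guidelines} \label{sec:guide}

The results suggest the following steps for a modeler who wants leximax priority for the $K\geq2$ worst-off parties.

\begin{description}
\item[\emph{Step 1.}] Decide whether the fairness module must work with constraints that it does not inspect. If so, and if the utilities have no known resolution, plan for $K$ rounds in the worst case. Solving models in parallel will not reduce this number.

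\item[\emph{Step 2.}] If utilities can be recorded as integers in a known range, find how many objective values the solver can reliably distinguish. For the full leximax solution, Theorem~\ref{th:integer} gives the least number of solver calls and models that attain it. These models grow with $q$, so fewer calls need not mean less computing time.

\item[\emph{Step 3.}] Before replacing leximax with an SWF that has a large fairness parameter, check that the feasible set is polyhedral or otherwise stable. Convexity alone does not ensure convergence.

\item[\emph{Step 4.}] If these costs are too high, consider weakening the requirement. Our bounds concern the utilities that the parties receive in the leximax solution. They do not apply to the relaxed notions of lexicographic optimality in Diana et al.\ (2021) and Hartman et al.\ (2023).
\end{description}

\section{Conclusion}

We have determined how many rounds of optimization leximax fairness requires when fairness is added to an existing model through its utility variables. Each level of priority costs one round, on polytopes as well as on finite sets, and settling for an approximation saves only one. The series of SWFs used by Chen and Hooker is therefore as short as this way of modeling permits in the worst case.

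The two familiar ways around the sequence have exact limits as well. With integer utilities, a larger range of objective values reduces the number of rounds only in proportion to its logarithm. On general convex sets, passing to a limit saves a regular method at most one round, so that no sequence of continuous SWFs can stand in for leximax once there are three parties.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item J. Abernethy, R. E. Schapire, and U. Syed (2024). Lexicographic optimization: Algorithms and stability. arXiv:2405.01387.
\item J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna, and M. Seidel (2015). Computing spectra: On the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.
\item J. Bochnak, M. Coste, and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\item V. Chen and J. N. Hooker (2020). Balancing fairness and efficiency in an optimization model. arXiv:2006.05963.
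\item G. Debreu (1954). Representation of a preference ordering by a numerical function. In \emph{Decision Processes}, 159--165. Wiley.
\item E. Diana, W. Gill, I. Globus-Harris, M. Kearns, A. Roth, and S. Sharifi-Malvajerdi (2021). Lexicographically fair learning: Algorithms and generalization. \emph{Symposium on Foundations of Responsible Computing}.
\item A. Egger and R. Huotari (1989). The P\'olya algorithm on convex sets. \emph{Journal of Approximation Theory} 56, 212--216.
\item E. Hartman, A. Hassidim, Y. Aumann, and E. Segal-Halevi (2023). Leximin approximation: From single-objective to multi-objective. arXiv:2303.12506.
\item J. N. Hooker and H. P. Williams (2012). Combining equity and utilitarianism in a mathematical programming model. \emph{Management Science} 58, 1682--1693.
\item A. S. Kechris (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item E. Kohlberg (1972). The nucleolus as a solution of a minimization problem. \emph{SIAM Journal on Applied Mathematics} 23, 34--39.
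\item M. W. Krentel (1988). The complexity of optimization problems. \emph{Journal of Computer and System Sciences} 36, 490--509.
\item J. Mo and J. Walrand (2000). Fair end-to-end window-based congestion control. \emph{IEEE/ACM Transactions on Networking} 8, 556--567.
\item D. Nace and J. B. Orlin (2007). Lexicographically minimum and maximum load linear programming problems. \emph{Operations Research} 55, 182--187.
\item P. Namyar, B. Arzani, S. Kandula, S. Segarra, D. Crankshaw, U. Krishnaswamy, R. Govindan, and H. Raj (2024). Solving max-min fair resource allocations quickly on large graphs. \emph{NSDI}; arXiv:2310.09699.
\item A. S. Nemirovski and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item W. Ogryczak and T. \'Sliwi\'nski (2006). On direct methods for lexicographic min-max optimization. \emph{Lecture Notes in Computer Science} 3982, 802--811.
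\item H. D. Sherali (1982). Equivalent weights for lexicographic multi-objective programs: Characterizations and computations. \emph{European Journal of Operational Research} 11, 367--379.
\end{list}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{th:robust}]
We refer throughout to the proof of Theorem~\ref{th:main}.

(a) In round $j$, return an inequality description of $\conv(A_j\cup Q_j)$ as the certificate. This polytope contains every final set $\U$. The returned tuple is optimal over it by Lemma~\ref{le:round}(iii). The replies are still the same for all $\vp\in Q_{k-1}$.

(b) Let $\U^{\downarrow}$ be the set of nonnegative vectors lying below some point of a polytope $\U$. It is a comprehensive polytope, and $\lambda_k(\U^{\downarrow})=\lambda_k(\U)$. Given a model $g$, define
\[
g'(\vu^1,\ldots,\vu^m)=\max\big\{g(\bm{v}^1,\ldots,\bm{v}^m)\;\big|\;\bm{0}\leq\bm{v}^i\leq\vu^i\text{ for all } i\big\}.
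\]
By compactness, $g'$ is upper semicontinuous. From a maximizer of $g'$ over $\U^m$, a scheme can compute a maximizer of $g$ over $(\U^{\downarrow})^m$. So a scheme for comprehensive polytopes yields one for all polytopes, with the same number of rounds.

(c) We show that the positions can be kept rational, starting from a rational ordered box. To combine the models of a round, replace $-\infty$ in each by a rational constant below all its finite values, and add the results. The sum $g$ is upper semicontinuous, and its hypograph is a finite union of rational polyhedra.

Now consider the proof of Lemma~\ref{le:round} for a rational position. For a fixed set $H$ of cuts, let $E_H$ be the set of $c\in(t_0,t_1)$ for which $H$ succeeds. It is defined by a first-order formula in polynomial inequalities. By the Tarski--Seidenberg theorem (Bochnak et al.\ 1998), it is a finite union of points and intervals. The proof of the lemma shows that the countably many sets $E_H$ cover all but countably many points of $(t_0,t_1)$. So some $E_H$ is uncountable. It then contains an interval, and hence a rational $c$.

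For this $c$ and $H$, the polytope $R(H,c)$ and the height $h(H)$ are rational. The maximizers of $g$ over $R(H,c)^m$ form a finite union of rational polytopes. The requirement that each member of $T$ be noncritical or have $y<h(H)$ is a Boolean combination of rational linear inequalities. Some maximizer meets it, so some rational maximizer does. Choosing $y'$ rational gives a rational position $(A',Q')$. At the end, we take two rational points of $Q_{k-1}$ that differ in coordinate $k$.

(d) We follow finitely many runs of the scheme at once. The runs branch at $k$ moments: before each of the $k-1$ rounds, and before the answer. At each moment, keep finitely many branches, discarding total probability at most $\delta/(2k)$. Treat the distinct models submitted by the retained runs as a single round, and reply as before. The replies then depend only on the round and the model.

The retained runs have total probability at least $1-\delta/2$, and they give finitely many answers. Choose $\vp\in Q_{k-1}$ with $p_k$ different from all of them, and let $\U=\conv(A_{k-1}\cup\{\vp\})$. Reply to any other model with any optimal tuple for $\U$. The scheme is then correct with probability at most $\delta/2$.
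\end{proof}

\end{document}
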